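# A short proof of the Lagrange multiplier theorem for ϵ-Henig proper efficiency in real ordered linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Yang and Peng proved a Lagrange multiplier theorem for ϵ-Henig properly efficient elements of set-valued optimization problems in linear spaces. It assumes ordering cones with nonempty algebraic interior, generalized cone subconvexlikeness, a constraint qualification, and that zero is a constraint value at the solution. We give a short proof under the same assumptions. The multiplier is obtained from a linear minorant of one sublinear function on the constraint space, so the proof needs neither a functional on the objective space nor a scalarization theorem. The only result quoted is the basic Hahn–Banach theorem. The same argument proves their necessary scalarization condition in a few lines.

**Keywords** Set-valued map · Generalized cone subconvexlikeness · ϵ-Henig proper efficiency · Lagrange multipliers · Hahn–Banach theorem

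**Mathematics Subject Classification** 90C26 · 90C29 · 90C46

## 1 Introduction

Proper efficiency is meant to discard efficient points with degenerate trade-offs. Henig [1] did this by enlarging the ordering cone, and Borwein and Zhuang [2] studied enlargements obtained by thickening a base of the cone. Operator multipliers for set-valued problems appear in Corley [3]. In locally convex spaces, multiplier rules were obtained by Qiu [4] for Henig efficiency and by Li et al. [5] for ϵ-strict efficiency.

Without a topology, one works with the algebraic interior and the vector closure of Adán and Novo [6]. In this setting, building on [7], Zhou, Yang and Peng [8] introduced ϵ-Henig proper efficiency and proved a multiplier theorem for it [8, Theorem 5.1]. Related rules in linear spaces were later given by Gutiérrez et al. [9] for improvement sets and by Liang and Wan [10] for Benson proper efficiency. Schrage [11] gave a concise treatment of approximate weak solutions in topological vector spaces. García-Castaño and Melguizo-Padial [12] treat nonconvex problems in normed spaces, with convex processes in place of linear operators.

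The proofs in [8] and [11] follow the customary route. Two convex sets are separated in the product of the objective and constraint spaces by a pair $(y^*,z^*)$. One shows that $y^*\neq0$, normalizes it, and solves a scalar Lagrangian problem. A converse scalarization result then leads back to the vector problem. For Henig efficiency, one must also prove strict positivity of $y^*$ and construct a new enlarged cone from it.

We prove [8, Theorem 5.1], with its assumptions unchanged, without introducing $y^*$. We fix an algebraic interior point $e$ of the ordering cone and record, for each perturbation of the constraint, how far the objective can be lowered along $e$. After passing to generated cones, this gives a sublinear function on the constraint space. Any linear minorant of it, multiplied by $e$, is a multiplier.

The ingredients are classical. Multipliers as subgradients of a value function come from convex duality [13]; see [14] for vector problems. Simons [15] derives scalar multiplier theorems from sublinear functionals. Measuring along a fixed direction is the idea behind the functional of Gerth and Weidner [16], and rank-one multipliers already occur in [3]. Our contribution is to combine these ideas so that the passage to a scalar problem and back is no longer needed.

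Section 2 contains notation and a consequence of the Hahn–Banach theorem. Section 3 recalls ϵ-Henig proper efficiency. Section 4 reproves the necessary scalarization condition [8, Theorem 4.1]. Section 5, which does not use Sect. 4, proves the multiplier theorem.

## 2 Preliminaries

The setting is that of [8]. Let $X,Y,Z$ be real linear spaces and let $\emptyset\ne A\subseteq X$. Set-valued maps on $A$ have nonempty values, and $F(A):=\bigcup_{x\in A}F(x)$. For a nonempty subset $M$ of a real linear space $E$, put $\operatorname{cone}(M):=\{\lambda m\mid\lambda\ge0,\ m\in M\}$. The algebraic dual of $E$ is $E^*$.

**Definition 2.1** [6, 17] The algebraic interior and the vector closure of $M$ are
$$\operatorname{cor}(M):=\{m\in M\mid \forall h\in E\ \exists\lambda'>0\ \forall\lambda\in[0,\lambda']:\ m+\lambda h\in M\},$$
$$\operatorname{vcl}(M):=\{m\in E\mid \exists h\in E\ \forall\lambda'>0\ \exists\lambda\in(0,\lambda']:\ m+\lambda h\in M\}.$$
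The set $M$ is absorbent if $0\in\operatorname{cor}(M)$, and balanced if $\lambda M\subseteq M$ whenever $|\lambda|\le1$.

Let $C\subseteq Y$ and $D\subseteq Z$ be pointed convex cones with nonempty algebraic interior, each different from $\{0\}$ and from the whole space. We fix
$$e\in\operatorname{cor}(C),\qquad d\in\operatorname{cor}(D).$$

*Remark 2.1* Directly from Definition 2.1, $(e,d)\in\operatorname{cor}(C\times D)$, and the algebraic interior of a cone is stable under multiplication by positive scalars. For each $y\in Y$, we have $te+y=t(e+y/t)\in C$ for large $t$. In particular $e\neq0$, since $C\ne Y$.

**Definition 2.2** [8] A map $F:A\rightrightarrows Y$ is generalized $C$-subconvexlike on $A$ when $\operatorname{cone}(F(A))+\operatorname{cor}(C)$ is convex.

We use the Hahn–Banach theorem in its basic form [17, Chap. 3]: *for every sublinear $p:E\to\mathbb R$ there is $\ell\in E^*$ with $\ell\le p$.* The following consequence is a version of the classical extension theorem of M. Riesz.

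**Lemma 2.1** *Let $Q\subseteq\mathbb R\times E$ be convex and stable under multiplication by positive scalars. Assume that*

(a) *for every $w\in E$ there is $t\in\mathbb R$ with $(t,w)\in Q$;*

(b) *$(t,0)\in Q$ implies $t\ge0$.*

*Then there is $\ell\in E^*$ such that $t+\ell(w)\ge0$ for all $(t,w)\in Q$.*

*Proof* We have $Q+Q\subseteq Q$. Put $p(w):=\inf\{t\mid(t,-w)\in Q\}$. By (a), $p(w)<+\infty$, and there is $s$ with $(s,w)\in Q$. If $(t,-w)\in Q$, then $s+t\ge0$ by (b), so $p(w)\ge-s$. Thus $p$ is finite. It is sublinear because $Q$ is stable under sums and positive multiples. Take a linear $\ell\le p$. For $(t,w)\in Q$ we get $-\ell(w)\le p(-w)\le t$. □

## 3 ϵ-Henig properly efficient points

**Definition 3.1** [8] Let $B\subseteq Y$ be nonempty and convex. Call $V\subseteq Y$ *admissible* if it is balanced, absorbent and convex, and $0\notin B+V$. The set $B$ is a base of $C$ if $C=\operatorname{cone}(B)$ and an admissible set exists.

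We assume that a base $B$ of $C$ is given, and write $C_V(B):=\operatorname{cone}(B+V)$.

**Definition 3.2** [8] Let $\epsilon\in C$ and $\bar y\in M\subseteq Y$. Then $\bar y$ is an ϵ-Henig properly efficient point of $M$, written $\bar y\in\epsilon\text{-HE}(M,B)$, if some admissible $V$ satisfies
$$\operatorname{cone}(M-\bar y+\epsilon)\cap(-C_V(B))=\{0\}.\tag{1}$$

We need two elementary facts; compare [8, Remark 3.3 and Proposition 3.1].

**Proposition 3.1** *Let $V$ be admissible, $K:=C_V(B)$ and $U:=\frac12V$.*

(i) *$K$ is a pointed convex cone containing $C$. In particular, $k+se\in K\setminus\{0\}$ for all $k\in K$ and $s>0$.*

(ii) *$U$ is admissible and $C_U(B)\setminus\{0\}\subseteq\operatorname{cor}(K)$.*

*Proof* (i) The set $B+V$ is convex and contains $B$, so $K$ is a convex cone containing $C$. If $K$ contained two opposite nonzero vectors, a convex combination of two points of $B+V$ would be $0$, which is excluded.

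(ii) The set $U$ is balanced, absorbent and convex, and $U\subseteq U+U=V$. Hence it is admissible. For $\lambda>0$, $b\in B$ and $u\in U$, we have $\lambda(b+u)+\lambda U\subseteq K$, and $\lambda U$ is absorbent. □

## 4 Scalarization

For $F:A\rightrightarrows Y$, consider the problem
$$\text{(VP1)}\qquad\text{Min }F(x)\quad\text{subject to }x\in A.$$

**Definition 4.1** [8] A pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is an ϵ-Henig properly efficient element of (VP1) if $\bar y\in\epsilon\text{-HE}(F(A),B)$.

Let $B^{st}:=\{\varphi\in Y^*\mid\inf_{b\in B}\varphi(b)>0\}$.

**Theorem 4.1** [8, Theorem 4.1] *Let $\epsilon\in C$, and assume that*

(i) *$(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of (VP1);*

(ii) *$F-\bar y+\epsilon$ is generalized $C$-subconvexlike on $A$.*

*Then some $\varphi\in B^{st}$ satisfies $\varphi(\bar y)\le\varphi(y)+\varphi(\epsilon)$ for all $y\in F(A)$.*

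*Proof* Take an admissible $V$ satisfying (1) for $M=F(A)$. Put $K:=C_V(B)$ and
$$W:=\operatorname{cone}(F(A)-\bar y+\epsilon)+K,\qquad Q:=\{(t,y)\mid te+y\in W+\operatorname{cor}(C)\}.$$
The set $Q$ is convex by (ii), and it is stable under positive multiples. For $y\in Y$ and large $t$, we have $te+y\in C\subseteq W$, so $(t+1,y)\in Q$. If $(t,0)\in Q$ with $t<0$, then $te=u+k$ with $u\in\operatorname{cone}(F(A)-\bar y+\epsilon)$ and $k\in K$. This gives $-u=k+|t|e\in K\setminus\{0\}$, contrary to (1).

Let $\varphi$ be the functional given by Lemma 2.1. Since $(\delta,y)\in Q$ for all $\delta>0$ and $y\in W$, we have $\varphi\ge0$ on $W$, which includes the required inequality. Since $(-1,2e)\in Q$, we have $\varphi\ne0$, so $\varphi(v)>0$ for some $v$ in the absorbent set $V$. For every $b\in B$, the inclusion $b-v\in K\subseteq W$ gives $\varphi(b)\ge\varphi(v)$. Hence $\varphi\in B^{st}$. □

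## 5 Lagrange multipliers

Let $F:A\rightrightarrows Y$, $G:A\rightrightarrows Z$ and $S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$. Denote by $L^+(Z,Y)$ the set of linear maps $T:Z\to Y$ with $T(D)\subseteq C$. The constrained problem and its Lagrangian problem for a fixed $T$ are
$$\text{(VP2)}\qquad\text{Min }F(x)\quad\text{subject to }x\in S,$$
$$(\text{UVP})_T\qquad\text{Min }L(x,T):=F(x)+T(G(x))\quad\text{subject to }x\in A.$$
Their ϵ-Henig properly efficient elements are defined as in Definition 4.1. The respective image sets are $F(S)$ and $L(A,T):=\bigcup_{x\in A}L(x,T)$.

**Theorem 5.1** [8, Theorem 5.1] *Let $\epsilon\in C$, $\bar x\in S$ and $0\in G(\bar x)$, and assume that*

(i) *$(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of (VP2);*

(ii) *the map $\bar I(x):=(F(x)-\bar y+\epsilon)\times G(x)$ is generalized $C\times D$-subconvexlike on $A$;*

(iii) $\operatorname{vcl}(\operatorname{cone}(G(A)+D))=Z$.

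*Then there are $\bar T\in L^+(Z,Y)$ and an admissible set $U$ such that $(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of $(\mathrm{UVP})_{\bar T}$ and*
$$-\bar T(G(\bar x)\cap(-D))\subseteq(\operatorname{cor}(C)\cup\{0\})\setminus\big(\epsilon+(C_U(B)\setminus\{0\})\big).\tag{2}$$
*More precisely, let $V$ be any admissible set satisfying (1) for $M=F(S)$. One can take $U=\frac12V$ and choose $\bar T$ so that (2) also holds with $\operatorname{cor}(C_V(B))$ in place of $C_U(B)\setminus\{0\}$.*

*Proof* Put $K:=C_V(B)$, $U:=\frac12V$ and
$$W:=\operatorname{cone}(\bar I(A))+K\times D,\qquad Q:=\{(t,z)\in\mathbb R\times Z\mid(te,z)\in W+\operatorname{cor}(C\times D)\}.$$
By (ii), $W+\operatorname{cor}(C\times D)$ is the sum of a convex set and the convex cone $K\times D$. Hence $Q$ is convex, and it is stable under positive multiples. We check the two conditions of Lemma 2.1.

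*Condition (a).* Let $z\in Z$. By (iii), there are $h\in Z$ and arbitrarily small $\lambda>0$ with
$$z-2d+\lambda h\in\operatorname{cone}(G(A))+D.$$
Choose such a $\lambda$ with $d-\lambda h\in D$. Adding gives $z-d\in\operatorname{cone}(G(A))+D$, so $(u,z-d)\in W$ for some $u\in Y$. For large $t$ we have $te-u\in C\subseteq K$, and hence $(te,z-d)\in W$. Adding $(e,d)$ shows that $(t+1,z)\in Q$.

*Condition (b).* Suppose that $(t,0)\in Q$ with $t<0$. Since $\operatorname{cor}(C\times D)\subseteq K\times D$, we can write
$$(te,0)=r(y-\bar y+\epsilon,\,z)+(k,d')$$
with $r\ge0$, $x\in A$, $y\in F(x)$, $z\in G(x)$, $k\in K$ and $d'\in D$. Then
$$-r(y-\bar y+\epsilon)=k+|t|e\in K\setminus\{0\}.$$
In particular $r>0$, so $z=-d'/r\in-D$ and $x\in S$. This contradicts (1).

*The multiplier.* Let $\ell\in Z^*$ be given by Lemma 2.1, and define $\bar T(z):=\ell(z)e$. If $(te,z)\in W$, then $(t+\delta,z+\delta d)\in Q$ for every $\delta>0$, so $t+\ell(z)+\delta(1+\ell(d))\ge0$. Letting $\delta\to0$ gives
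$$(te,z)\in W\ \Longrightarrow\ t+\ell(z)\ge0.\tag{3}$$
As $\{0\}\times D\subseteq W$, we have $\ell\ge0$ on $D$. Thus $\bar T(D)\subseteq\operatorname{cor}(C)\cup\{0\}$, and $\bar T\in L^+(Z,Y)$.

*The conclusions.* Both follow from the single relation
$$y+\bar T(z)-\bar y+\epsilon\notin-\operatorname{cor}(K)\qquad(x\in A,\ y\in F(x),\ z\in G(x)).\tag{4}$$
To prove it, suppose that the left side equals $-k$ with $k\in\operatorname{cor}(K)$. Choose $\delta>0$ with $k-\delta e\in K$. Then
$$\big((-\ell(z)-\delta)e,\ z\big)=(y-\bar y+\epsilon,\ z)+(k-\delta e,\ 0)\in W,$$
and (3) yields $-\delta\ge0$, a contradiction.

By (4) and Proposition 3.1(ii),
$$\operatorname{cone}(L(A,\bar T)-\bar y+\epsilon)\cap(-C_U(B))=\{0\}.$$
Also $\bar y\in L(\bar x,\bar T)$, because $0\in G(\bar x)$. So $(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of $(\mathrm{UVP})_{\bar T}$.

Finally, let $z\in G(\bar x)\cap(-D)$. Then $-\bar T(z)\in\bar T(D)\subseteq\operatorname{cor}(C)\cup\{0\}$. Relation (4) at $(x,y)=(\bar x,\bar y)$ says that $-\bar T(z)\notin\epsilon+\operatorname{cor}(K)$. With Proposition 3.1(ii), this proves both forms of (2). □

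*Remark 5.1* Besides a separation theorem, the proof in [8] relies on six results:

- the stability of ϵ-Henig efficiency under addition of $C$ [8, Proposition 3.2];
- the description of generalized subconvexlikeness by a vector closure [8, Lemma 2.1];
- the preservation of disjointness from an algebraic interior under vector closure, taken from [7];
- the equality of the dual cones of a set and of its vector closure [8, Lemma 2.2];
- the strict positivity of nonzero positive functionals on the algebraic interior [8, Lemma 2.3];
- the converse scalarization theorem [8, Theorem 4.2].

None of them is invoked above, and the vector closure enters once, through its definition. The comparison with the shorter argument for weak solutions in [11, Lemmas 4.1 and 4.4] is similar: here there is no $y^*$ to normalize and no scalar problem to return from. Each assumption has one role. Condition (ii) makes the function $p$ of Lemma 2.1 subadditive, (iii) gives $p<+\infty$, and (i) gives $p(0)\ge0$.

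*Remark 5.2* The statement of [8, Theorem 5.1] does not quantify the admissible set in (2). The proof there takes a set $V$ supplied by assumption (i) and establishes the inclusion with $\operatorname{cor}(C_V(B))$. Theorem 5.1 gives that inclusion for every such $V$, and it gives the printed inclusion for $\frac12V$. The next example shows that the printed inclusion can fail for $V$ itself, so passing to a smaller set is not a loss caused by our method.

*Example 5.1* Let $Y=\mathbb R^2$, $Z=\mathbb R$, $X=Y\times Z$, $C=\mathbb R^2_+$ and $D=\mathbb R_+$. Put $\sigma(y):=y_1+y_2$ and
$$B=\{y\in C\mid\sigma(y)=1\},\qquad A=\{(y,z)\mid\sigma(y)+z>-1\},$$
and take $\epsilon=(1,0)$, $\bar x=0$ and $\bar y=0$. Define $F(y,z)=\{y\}$ and $G(y,z)=\{z\}$, except that $G(\bar x)=\{0,-1\}$. The set
$$V=\{y\mid|\sigma(y)|<1\}\cup\{(-2,1),(2,-1)\}$$
is admissible, and $C_V(B)=\{y\mid\sigma(y)>0\}\cup\mathbb R_+(-1,1)$.

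Since $\sigma>0$ on $F(S)+\epsilon$, assumption (i) holds with this $V$. Assumption (ii) holds because $\operatorname{cone}(\bar I(A))+\operatorname{cor}(C\times D)$ is the half-space $\{(u,z)\mid\sigma(u)+z>0\}$. Assumption (iii) holds because $G(A)=Z$.

Suppose that $\bar T(z)=za$, with $a\in C$, makes $(\bar x,\bar y)$ an ϵ-Henig properly efficient element of $(\mathrm{UVP})_{\bar T}$ and satisfies (2) with $U=V$. A point $w$ belongs to $L(A,\bar T)$ whenever $\sigma(w)+(1-\sigma(a))z>-1$ for some $z$. Efficiency excludes $L(A,\bar T)=Y$, so $\sigma(a)=1$. By (2), $a=-\bar T(-1)\in\operatorname{cor}(C)$, so $a=(1-s,s)$ with $0<s<1$. But then $a-\epsilon=s(-1,1)\in C_V(B)\setminus\{0\}$, contrary to (2).

## 6 Conclusions

Under the assumptions of [8], the multiplier theorem for ϵ-Henig proper efficiency follows from one application of the Hahn–Banach theorem on the constraint space. Proper efficiency for the Lagrangian problem and the approximate complementarity condition (2) are both instances of relation (4). The necessary scalarization condition follows from the same lemma applied on the objective space. The argument uses algebraic interior points of the ordering cones, and we have not examined whether it adapts to cones that have only a nonempty relative algebraic interior.
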